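\documentclass[twocolumn,aps,prb]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Rhat}{\hat{\mathcal{R}}}
\newcommand{\Vbar}{\overline{V}}
\newcommand{\VCR}{V_{\mathrm{CR}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{The quantum limit on the volume of error bars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{A rigorous error bar is a confidence region, and its natural cost is its expected volume. This article determines how small that cost can be when the measurement is optimized along with the region. At high confidence, no measurement and no region shape can bring the expected volume for $k$ parameters below $(2/\pi)^k$ times that of the quantum Cram\'er--Rao ellipsoid, even at one state named in advance. Likelihood ratio regions for a suitable joint measurement reach this limit, at all states at once, in every pure-state model without Berry curvature. They need $\pi^2/4\approx2.47$ times fewer copies than the Cram\'er--Rao bound suggests, a saving that no error bar of fixed width can match. The exact limit for full tomography, at every rank, is also found.}

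An experiment on $N$ copies of a quantum state should end with a statement that is true with known probability. Blume-Kohout \cite{RBK} proposed making that statement a confidence region and ranking regions by their expected volume. He argued that \emph{likelihood ratio (LR) regions} are nearly the best by this standard. His analysis takes the measurement as given. But the measurement can be chosen too, and it can act jointly on all the copies. How small can error bars be then?

The customary answer comes from the quantum Fisher information matrix $F$ \cite{Helstrom,BC}. For a single parameter, and for pure states without Berry curvature \cite{Matsumoto}, $(NF)^{-1}$ is the exact asymptotic limit on the covariance of an estimate. One might expect it to fix the size of the best confidence region as well. It does not.

\begin{definition}
A \textbf{model} is an injective real-analytic family $\rho_\theta$ of finite-dimensional states of constant rank, with nonsingular $F_\theta$, defined on an open subset of $\reals^k$. The true parameter lies in a compact subset $\Theta$. A \textbf{protocol} with confidence $1-\delta$ measures $\rho_\theta^{\otimes N}$, obtains data $D$, and reports a measurable set $\Rhat(D)\subset\Theta$ such that $\Pr_\theta[\theta\in\Rhat(D)]\ge1-\delta$ for all $\theta\in\Theta$. Its expected volume at $\theta$ is $\Vbar(\theta)$. With $L=\log(1/\delta)$, the \textbf{Cram\'er--Rao volume} $\VCR(\theta)$ is the volume of $\{h:N\,h^TF_\theta h\le2L\}$.
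\end{definition}

All limits below are taken as $N\to\infty$ and $L\to\infty$ with $L=o(N)$. Since $L$ may grow arbitrarily slowly, this covers the limit $N\to\infty$ followed by $\delta\to0$. The $\chi^2_k$ quantile is asymptotic to $2L$, so $\VCR$ is the volume of the usual error ellipsoid with covariance $(NF)^{-1}$.

\begin{theorem}\label{thm:lower}
For every model, every sequence of protocols, and every interior point $\theta_0$ of $\Theta$,
$$\liminf\ \Vbar(\theta_0)/\VCR(\theta_0)\ \ge\ (2/\pi)^k.$$
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\rho_\theta=\ket{\psi_\theta}\bra{\psi_\theta}$, and suppose that the Berry curvature vanishes: $\im\langle\partial_i\psi|\partial_j\psi\rangle=0$. Then there are protocols that report LR regions and satisfy
$$\limsup\ \max_{\theta\in\Theta}\Vbar(\theta)/\VCR(\theta)\ \le\ (2/\pi)^k.$$
\end{theorem}

Theorem \ref{thm:upper} applies to:
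\begin{enumerate}
\item every pure-state model with one parameter;
\item any number of phases imprinted on a pure probe by commuting generators; and
\item tomography of pure states with real amplitudes.
\end{enumerate}

The sections that follow explain how the Cram\'er--Rao ellipsoid can be beaten at all, why $2/\pi$ cannot be beaten, and which measurement attains it. I then turn to mixed states. The gain survives noise, and the same method solves the problem for full tomography (Theorem \ref{thm:tomo}). Earlier work is compared in the final section.

\section{Region estimators and Fisher information}

Fisher information describes the relative entropy between outcome distributions at \emph{infinitesimal} separation. To exclude a parameter value with confidence $1-\delta$, what matters is the relative entropy at the edge of the region, about $\sqrt{2L}$ standard deviations away.

An example, not needed for the proofs, shows the difference. Take $\ket{\psi_\theta}=\cos\frac\theta2\ket0+\sin\frac\theta2\ket1$, so $F=1$, and a block of $n$ copies with $\theta=t/\sqrt n$. Measure half in the basis containing $\psi_{1/\sqrt n}$, and half in the basis containing $\psi_{-1/\sqrt n}$ (compare Ref.~\cite{Girotti}). For large $n$, the numbers of orthogonal outcomes are Poisson with means $(t\mp1)^2/8$. The relative entropy between their laws at $0$ and at $t$ is
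$$\tfrac14\left(t^2-\log|1-t^2|\right).$$
Near $t=0$ this agrees with the Gaussian value $t^2/2$. But it is at least $1/2$ for all $|t|\ge0.85$, while the Gaussian value needs $|t|\ge1$. Zeros of the likelihood, placed just outside the region, exclude more than Fisher information predicts.

To reach $2/\pi$, the \emph{size} of the region must depend on the data. Suppose $k=F=1$ and the half-width never exceeds $w$. The protocol then distinguishes any two states more than $2w$ apart with error at most $\delta$. For pure states, Helstrom's formula \cite{Helstrom} gives $\delta\ge\frac14e^{-Nw^2(1+o(1))}$. So $w$ is asymptotically at least $1/\sqrt2\approx0.707$ times the Cram\'er--Rao half-width, whereas $2/\pi\approx0.637$. The optimal protocol occasionally reports a wider region, and the expected-volume criterion charges almost nothing for that.

Volume is Lebesgue measure throughout. All the arguments are local, so any continuous positive density gives the same ratios.

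\section{Optimality}

Whatever is measured, the log-likelihood extends to a subharmonic function of a complex parameter $\zeta=x+iy$. Normalization of the state limits how fast it can grow off the real axis. The following sharp inequality then limits how fast it can fall along that axis.

\begin{lemma}\label{lem:potential}
For each $0<\eta<2/\pi$ there is $c>0$ with the following property. Let $v$ be subharmonic, with $e^v$ continuous, near $Q=[-1,R]\times[-1,1]$. Suppose that $v\le y^2$ on $Q$, and that $\{x\in[0,R]:v(x)>-1\}$ has measure at most $2/\pi-\eta$. Then $v(0)\le-c+4e^{-R}$.
\end{lemma}

\begin{proof}
Replace $v$ by $\max(v-4e^{x-R}\cos y,-1)$. Since $1-4\cos1<-1$, the new function equals $-1$ near the right edge of $Q$. It extends by $-1$ to a continuous subharmonic function on the half-strip $x>-1$, $|y|<1$, and satisfies both hypotheses there. It suffices to show $v(0)\le-c$ for this function.

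\emph{Step 1: a change of variable.} For $\re\omega>0$ define
\begin{align*}
Z(\omega)&=\frac2\pi\int_0^\infty\frac{\tau\,d\tau}{(\omega^2+\tau^2)\sqrt{1+\tau^2}}\\
&=\frac2\pi\int_0^{\pi/2}\frac{d\phi}{\omega+\cos\phi}.
\end{align*}
(For $\omega>1$, both integrals equal $\arctan\sqrt{\omega^2-1}/\sqrt{\omega^2-1}$.) The second form shows that $\re Z>0$, and that $Z$ decreases from $\infty$ to $0$ along the positive axis, with $Z(1)=2/\pi$. The first shows that $-\im Z$ is the Poisson integral of $\mathrm{sgn}(\tau)/\sqrt{1+\tau^2}$. By Jensen's inequality,
$$(\im Z)^2\le\re\frac1{1+\omega}<1.$$
The first form also gives, for $\omega>0$,
$$\omega|Z'(\omega)|=\frac2\pi\int_0^\infty\frac{2u\,du}{(1+u^2)^2\sqrt{1+\omega^2u^2}},$$
which is decreasing in $\omega$.

It follows that
$$h(\omega)=\re\frac1{1+\omega}-v(Z(\omega)-\eta)$$
is nonnegative and superharmonic on the right half-plane. Define $\omega_0>1$ by $Z(\omega_0)=\eta$. Let $A$ be the open set of $\omega\in(0,\omega_0)$ where $v(Z(\omega)-\eta)>-1$. On the rest of $(0,\omega_0)$ we have $h=1+1/(1+\omega)$. By hypothesis $\int_A|Z'|\le\int_1^{\omega_0}|Z'|$. Since $\omega|Z'|$ is decreasing, this forces
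\begin{equation}\label{eq:logmeasure}
\int_Ad\omega/\omega\le\log\omega_0.
\end{equation}

\emph{Step 2: a measure that avoids $A$.} Use the coordinate $\sigma=\log\omega$ on the positive axis. For $\sigma<0$, let $\Phi(\sigma)$ be the smallest $\sigma'$ with $\sigma'-|A\cap(-\infty,\sigma']|=\sigma$, lengths being measured in this coordinate. By Eq.~\ref{eq:logmeasure}, $\Phi(\sigma)<\log\omega_0$. Also $\Phi(\sigma)\notin A$, because $A$ is open. The shift $\xi(\sigma)=\Phi(\sigma)-\sigma$ is nonnegative, bounded and nondecreasing.

On the positive axis, the Green function of the half-plane is
$$G(\omega,\omega')=\log\left|\frac{\omega+\omega'}{\omega-\omega'}\right|=2\sum_{j\ \mathrm{odd}}\frac{e^{-j|\sigma-\sigma'|}}j.$$
So increasing $|\sigma-\sigma'|$ by $s$ multiplies $G$ by at most $e^{-s}$. The series also shows that $G(\omega,\omega_0)\ge2\omega/\omega_0$ for $\omega<\omega_0$.

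Let $d\mu_0=\frac2\pi\,\omega\,d\omega/\sqrt{1-\omega^2}$ on $(0,1)$. The Chebyshev identity $\int_{-1}^1\log|\omega-t|\,t\,dt/\sqrt{1-t^2}=-\pi\omega$ and the substitution $\omega=\sin\phi$ give, respectively,
$$G\mu_0=2\omega\ \text{ on }(0,1),\qquad\int\Big(1+\frac1{1+\omega}\Big)d\mu_0=1.$$
Let $\mu$ be the image of $e^\xi\mu_0$ under $\Phi$. The map $\Phi$ increases $|\sigma-\sigma'|$ by $|\xi-\xi'|$, and $e^{\xi'-|\xi-\xi'|}\le e^\xi$. At the image $\omega=e^\xi\omega_1$ of a point $\omega_1\in(0,1)$, we therefore have
$$G\mu(\omega)\le e^\xi G\mu_0(\omega_1)=2\omega\le\omega_0G(\omega,\omega_0).$$

\emph{Step 3: domination.} If a Green potential $G\mu$ is finite and lies below a positive superharmonic function $\mu$-almost everywhere, then it lies below it everywhere (the domination principle \cite{Doob}). So $G\mu\le\omega_0G(\cdot,\omega_0)$ on the whole half-plane. Now $h$ is an increasing limit of Green potentials, and $G$ is symmetric. Hence
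$$\omega_0h(\omega_0)\ge\int h\,d\mu=\int e^\xi\Big(1+\frac1{1+e^\xi\omega}\Big)d\mu_0\ge1.$$
Thus $v(0)\le\frac1{1+\omega_0}-\frac1{\omega_0}$, and we may take $c=1/(\omega_0^2+\omega_0)$.
\end{proof}

To apply this to a protocol, write its POVM as $E_D\,m(dD)$, where $m$ is its trace. Fix $0<\epsilon<1$ and put
$$\Lambda=(1-\epsilon)L,\qquad r=\sqrt{2\Lambda/N}\to0.$$

\begin{lemma}\label{lem:likelihood}
Let $\Psi_\zeta$ be matrices, depending on $N$ and continuously on $\zeta$ in a fixed neighborhood of a compact set $Q\ni0$ in Euclidean space, with $\Psi_0\Psi_0^\dagger=\rho_{\theta_0}$. Suppose that
$$\cL_D(\zeta)=\Tr\big[E_D(\Psi_\zeta\Psi_\zeta^\dagger)^{\otimes N}\big]$$
has a subharmonic logarithm. Suppose also that $N\log\Tr\Psi_\zeta\Psi_\zeta^\dagger=\Lambda H(\zeta)+o(\Lambda)$ uniformly, for a fixed smooth $H$. Define
$$q_D=\max_Q\cL_De^{-\Lambda H},\qquad v_D=\Lambda^{-1}\log(\cL_D/q_D),$$
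so that $v_D\le H$ on $Q$. Then, when the true parameter is $\theta_0$:

(i) $v_D(0)\to0$ in probability;

(ii) uniformly over those $\zeta\in Q$ for which $\Psi_\zeta\Psi_\zeta^\dagger\propto\rho_\theta$ with $\theta\in\Theta$,
$$\Pr\big[v_D(\zeta)>H(\zeta)-1\text{ and }\theta\notin\Rhat(D)\big]\to0.$$
\end{lemma}

\begin{proof}
Note that $H(0)=0$ and that $\cL_D(0)$ is the density of $D$ under $\theta_0$. The function $\cL_D$ is subharmonic, so it is at most its average over balls of radius $1/\Lambda$. On such a ball $\Lambda H$ varies by $O(1)$. Hence $q_D$ is at most a fixed power of $\Lambda$ times the integral of $\cL_De^{-\Lambda H}$ over a neighborhood of $Q$. Integrating over $D$ gives $\int q_D\,dm\le e^{o(\Lambda)}$. For any $c>0$,
$$\Pr[v_D(0)<-c]\le e^{-c\Lambda}\int q_D\,dm\to0,$$
which is (i). On the event in (ii),
$$\cL_D(0)\le q_D<e^\Lambda\cL_D(\zeta)e^{-\Lambda H(\zeta)}.$$
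The right side is $e^{\Lambda+o(\Lambda)}$ times the density of $D$ under $\theta$. By the coverage condition at $\theta$, the event has probability at most $e^{\Lambda+o(\Lambda)}\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose coordinates with $\theta_0=0$ and $F_0=I$, and fix a unit vector $e$. Along the line $te$, let $S_t$ be the symmetric logarithmic derivative, so $\dot\rho=(S\rho+\rho S)/2$. It can be chosen analytic, because the rank is constant. Solve $\dot W=SW/2$ with $W_0=\sqrt{\rho_0}$. Then $W_tW_t^\dagger=\rho_{te}$, since both sides solve the same linear equation. In the Hilbert--Schmidt inner product, $\langle W_t,\dot W_t\rangle=0$ for real $t$, and $\|\dot W_0\|^2=1/4$. The holomorphic extension of $W$ therefore satisfies
$$\|W_z\|^2=1+\tfrac12(\im z)^2+O(|z|^3).$$

Take $\Psi_\zeta=W_{r\zeta}$ and $Q$ as in Lemma \ref{lem:potential}, with $4e^{-R}<c/2$. Then $\cL_D$ is the squared norm of a holomorphic vector function, so its logarithm is subharmonic. Lemma \ref{lem:likelihood} applies with $H=y^2$. By (i) and Lemma \ref{lem:potential}, with probability tending to one the set $\{x\in[0,R]:v_D(x)>-1\}$ has measure above $2/\pi-\eta$. By (ii), the part of this set with $rxe\notin\Rhat(D)$ has expected measure tending to zero. So the measure $\ell_e$ of $\{x>0:rxe\in\Rhat(D)\}$ exceeds $2/\pi-2\eta$ with probability tending to one.

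In polar coordinates, the volume of $\Rhat(D)$ is at least $r^k\int\ell_e^k\,de/k$. Fatou's lemma gives
$$\liminf\Vbar(0)/\VCR(0)\ge(1-\epsilon)^{k/2}(2/\pi-2\eta)^k.$$
Let $\epsilon,\eta\to0$.
\end{proof}

\section{The measurement}

The protocol uses a few copies to get a rough estimate. It splits the rest into blocks and asks each block the same yes/no question. The question is designed in a Gaussian limit, which I describe first.

Let $|\cdot|_\theta$ be a Euclidean norm depending continuously on $\theta$, and express displacements $t$ from $\theta$ in an orthonormal frame. Suppose that for each $\theta\in\Theta$ we have uniformly bounded observables $A=(A_1,\dots,A_m)$, on one copy together with an ancilla, such that
\begin{equation}\label{eq:moments}
\langle A\rangle_{\theta+t}=(t,0)+O(|t|^2),\qquad\langle A_aA_b\rangle_\theta=C_{ab},
\end{equation}
with $C$ independent of $\theta$. The \emph{Gaussian limit} is the family of Gaussian states $\gamma_t$, with mean $(t,0)$ and covariance $\re C$, of canonical variables satisfying $[\hat A_a,\hat A_b]=2i\,\im C_{ab}$. A \emph{test} is an operator $0\le M\le1$ in the von Neumann algebra that they generate.

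\begin{lemma}\label{lem:transfer}
For every test $M$ and all $T,\epsilon>0$, there are $n$-copy tests $M_{n,\theta}$ with the following property. For all large $n$, all $\theta\in\Theta$ and all $|t|\le T$, the state $\rho_{\theta+t/\sqrt n}^{\otimes n}$ passes $M_{n,\theta}$ with probability within $\epsilon$ of $\gamma_t(M)$.
\end{lemma}

\begin{proof}
This is the quantum central limit theorem \cite{GVV}. The expectation of any word in the unitaries $(e^{iu\cdot A/\sqrt n})^{\otimes n}$ is the $n$th power of a one-copy expectation. By Taylor expansion and Eq.~\ref{eq:moments}, it converges uniformly to the expectation of the same word in $e^{iu\cdot\hat A}$.

The states $\gamma_t$ with $|t|\le T$ form a norm-compact set. So Kaplansky's density theorem gives a finite combination $U$ of such words, with $0\le U\le1$ and $|\gamma_t(U-M)|<\epsilon/2$. Its $n$-copy version $U_n$ can be taken self-adjoint. It is bounded uniformly in $n$, and its moments converge to those of $U$. Let $M_{n,\theta}$ be $U_n$ with its spectrum clipped to $[0,1]$. Approximating the clipping function by polynomials finishes the proof.
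\end{proof}

\begin{lemma}\label{lem:regions}
Let $0<\eta<1/5$ and $\Gamma\ge1/\eta$. Suppose that a test satisfies
$$\gamma_0(M)>1-\eta,\qquad\sup_{|t|\ge a}\gamma_t(M)<e^{-\Gamma}.$$
Then there are protocols reporting LR regions for which, uniformly in $\theta\in\Theta$, $\Vbar(\theta)$ is at most $1+o(1)$ times the volume of
$$\Big\{h:\ N|h|_\theta^2\le\frac{a^2L}{(1-5\eta)\Gamma}\Big\}.$$
\end{lemma}

\begin{proof}
Measure $\lfloor\eta N\rfloor$ copies with a fixed informationally complete POVM. Let $\tilde\theta\in\Theta$ be the value whose outcome distribution is closest to the observed frequencies. The model is bi-Lipschitz on $\Theta$, so Hoeffding's inequality gives
$$\Pr\big[|\tilde\theta-\theta|_{\tilde\theta}>s\big]\le C_0e^{-c_0\eta Ns^2}.$$
Split the remaining copies into $B=\lceil L/((1-4\eta)\Gamma)\rceil$ blocks of size $n=\lfloor(1-\eta)N/B\rfloor$. Both $B$ and $n$ tend to infinity. Write $t(\theta')=\sqrt n\,|\theta'-\tilde\theta|_{\tilde\theta}$. Since $N/n\ge B$, we have $t(\theta)\to0$ in probability, and $\Pr[t(\theta)>T]\le\delta/2$ for a sufficiently large constant $T>a$.

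Apply the test $M_{n,\tilde\theta}$ of Lemma \ref{lem:transfer} to every block, with $\epsilon$ small enough to preserve both strict inequalities. Let $\hat p$ be the fraction that pass, and $p_{\theta'}$ the passing probability under $\theta'$. Let $\cL$ be the binomial likelihood, and $\lambda(\theta')=2\log[\max_\Theta\cL/\cL(\theta')]$. Report
\begin{equation}\label{eq:region}
\Rhat=\{\theta'\in\Theta:\ t(\theta')\le T,\ \lambda(\theta')\le2\log(4/\delta)\}.
\end{equation}
We have $\lambda(\theta)\le2B\,\KL(\hat p\|p_\theta)$, and Chernoff's bound gives $\Pr[B\,\KL(\hat p\|p_\theta)>u]\le2e^{-u}$. So the confidence is at least $1-\delta$.

Since $\gamma_t(M)$ is continuous at $t=0$, we have $\hat p\ge1-2\eta$ with probability tending to one. In that case, every $\theta'$ with $a\le t(\theta')\le T$ satisfies
$$\KL(\hat p\|p_{\theta'})\ge(1-2\eta)\Gamma-\log2\ge(1-3\eta)\Gamma,$$
and hence
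$$\lambda(\theta')/2\ge(1+\eta)L-B\,\KL(\hat p\|p_\theta).$$
The last term is bounded in probability. So with probability tending to one, uniformly in $\theta$, all such $\theta'$ are excluded and $\Rhat\subset\{t<a\}$. In every case $\Rhat\subset\{t\le T\}$, whose volume is larger by only a constant factor. Substituting the value of $n$ gives the claim.
\end{proof}

The test itself is built from an entire function that imitates a Gaussian for as long as its exponential type allows.

\begin{lemma}\label{lem:multiplier}
For each $b\ge1$ there is an even entire function $f_b$, real on the real axis, with $|f_b(z)|\le e^{4b|z|/\pi}$ and
$$|f_b(p)|\le C_1(1+|p|)^7e^{-\min(p^2,b^2)}\qquad(p\in\reals).$$
Here $C_1$ is an absolute constant. Moreover $f_b(p)\to e^{-p^2}$ as $b\to\infty$.
\end{lemma}

\begin{proof}
On $t>0$ define the density
$$\varrho(t)=\frac{2t}{\pi^2}\log\left|\frac{b+t}{b-t}\right|,$$
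and let $\Omega(y)=\int_0^\infty\log(1+y^2/t^2)\varrho(t)\,dt$ for $\re y>0$. The conjugate Poisson formula for $\log\frac{z+b}{z-b}$ gives
$$\Omega'(y)=\frac4\pi\,y\arctan(b/y).$$
So $\Omega(y)\le4by/\pi$ for $y>0$, and $\int\varrho(t)t^{-2}dt=1$. Taking real parts as $y\to ip$ gives
\begin{equation}\label{eq:identity}
\int_0^\infty\log|1-p^2/t^2|\,\varrho(t)\,dt=-\min(p^2,b^2).
\end{equation}

Define $t_j$ by $\int_0^{t_j}\varrho=j$, and put $f_b(z)=\prod_{j\ge1}(1-z^2/t_j^2)$. Since $\log(1+y^2/t^2)$ decreases in $t$, we have $|f_b(z)|\le e^{\Omega(|z|)}$. This is the first bound.

Fix $p>0$, and let $I=[t_j,t_{j+1})$ be the cell containing it. The function $g(t)=\log|1-p^2/t^2|$ decreases on $(0,p)$ and increases on $(p,\infty)$. Bound $g$ at each zero by its $\varrho$-average over the adjacent cell on the side away from $p$. This uses every cell except $I$, so Eq.~\ref{eq:identity} gives
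$$\log|f_b(p)|\le-\min(p^2,b^2)-\int_Ig\varrho.$$
Now $-g(t)\le\log(1+p)+\log^+(1/|t-p|)$, and $\varrho(t)\le t^{3/2}|b-t|^{-1/2}$. As $\varrho$ has mass one on $I$, Jensen's inequality gives
\begin{align*}
\int_I\log^+\frac1{|t-p|}\,\varrho&\le4\log\Big(1+\int_{|t-p|<1}\frac{\varrho\,dt}{|t-p|^{1/4}}\Big)\\
&\le6\log(1+p)+O(1),
\end{align*}
uniformly in $b$. This is the second bound.

Finally, $t_1$ is of order $b^{1/3}$, and $\int_{t_1}^\infty\varrho t^{-2}\le\sum_jt_j^{-2}\le1$. So $\sum_jt_j^{-2}\to1$ while $t_1\to\infty$, which gives $f_b(p)\to e^{-p^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Use the norm defined by $F_\theta$. In an orthonormal frame, the vectors $\phi_a=2(1-\rho)\partial_a\psi$ are orthonormal, because the curvature vanishes. Take the observables
\begin{align*}
X_a&=\ket{\phi_a}\bra\psi+\ket\psi\bra{\phi_a},\\
P_a&=\tfrac i2\big(\ket{\phi_a}\bra\psi-\ket\psi\bra{\phi_a}\big).
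\end{align*}
They satisfy Eq.~\ref{eq:moments}. The Gaussian limit consists of the pure states on $L^2(\reals^k)$ with momentum wave functions
$$\varphi_t(p)=(2/\pi)^{k/4}e^{-|p|^2-it\cdot p}.$$

Given $\eta$, choose a Schwartz unit vector $\chi(p)$ with $|\langle\chi|\varphi_0\rangle|^2>1-\eta$ whose Fourier transform is supported in a ball, of radius $\ell$ say. Define
\begin{equation}\label{eq:test}
\chi_b(p)=\chi(p)\,f_b(|p|)\,e^{|p|^2}\,\mathbf 1_{|p|\le b},
\end{equation}
and let $M$ project onto $\chi_b$. By Lemma \ref{lem:multiplier} and dominated convergence, $\chi_b\to\chi$ in $L^2$. So $\gamma_0(M)>1-\eta$ for large $b$.

Because $f_b$ is even, $\overline{\chi(p)}f_b(|p|)$ extends to an entire function on $\mathbb C^k$ of exponential type at most $a=\ell+4b/\pi$. It decays rapidly on $\reals^k$. By the Paley--Wiener theorem, its Fourier transform vanishes for $|t|\ge a$. For such $t$,
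$$\langle\chi_b|\varphi_t\rangle=-(2/\pi)^{k/4}\int_{|p|>b}\overline{\chi(p)}f_b(|p|)e^{-it\cdot p}dp.$$
This is $O(e^{-b^2})$, uniformly in $t$. So Lemma \ref{lem:regions} applies with $\Gamma=2b^2-O(1)$, and
$$a^2/\Gamma\to2\,(2/\pi)^2\quad\text{as }b\to\infty.$$
Letting $\eta\to0$ and $b\to\infty$ slowly with $N$ proves the theorem.
\end{proof}

\section{Mixed states and full tomography}

The gain does not require perfect purity. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_\theta$, and take matrix elements in its eigenbasis. For one parameter, define
$$\nu_\theta^2=\frac1{F_\theta}\sum_{i,j}\frac{2|\dot\rho_{ij}|^2}{\lambda_i+\lambda_j}\left(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\right)^2.$$
This vanishes exactly when $\rho$ and $\dot\rho$ commute. For phase estimation with a noisy qubit, $\nu_\theta$ is the visibility.

\begin{theorem}\label{thm:noise}
Consider a full-rank model with $k=1$.

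(a) If $\nu_{\theta_0}=0$, or if the copies are measured one at a time (possibly adaptively), then $\liminf\Vbar(\theta_0)/\VCR(\theta_0)\ge1$ at interior $\theta_0$.

(b) If $\nu=\min_\Theta\nu_\theta>0$, then joint measurements and LR regions achieve
$$\limsup\max_\Theta\Vbar/\VCR\le\sqrt{1-\nu^2/6}<1.$$
\end{theorem}

\begin{proof}
(a) Let $p_h$ be the density of the data at $\theta_0+h$, and fix $1<s\le2$. In both cases,
$$\log\int p_0^sp_h^{1-s}\le\tfrac12s(s-1)NFh^2(1+O(h)).$$
In the commuting case, expand $\Tr\rho_{\theta_0}^s\rho_{\theta_0+h}^{1-s}$ and use its monotonicity under measurement \cite{Petz}. In the single-copy case, full rank makes every one-copy likelihood ratio $1+O(h)$, uniformly over measurements. Every one-copy Fisher information is at most $F$ \cite{BC}. So the bound holds for each copy conditionally on the past, and the conditional bounds multiply.

H\"older's inequality now gives
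$$\Pr{}_{\theta_0}[\theta_0+h\notin\Rhat]\le\Big(\delta^{s-1}\int p_0^sp_h^{1-s}\Big)^{1/s}\to0,$$
uniformly for $NFh^2\le2L/s^2$. Integrate over $h$ and let $s\to1$.

(b) Let $X=S/\sqrt F$ be the normalized symmetric logarithmic derivative, and set
$$P_{ij}=-\frac i{2\nu_\theta^2}\,\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\,X_{ij}.$$
Then $\langle XP\rangle=i/2$, $\langle P\rangle=\Tr\dot\rho P=0$, and $\langle P^2\rangle=1/(4\nu_\theta^2)$. Add to $P$ a multiple of an ancillary fair $\pm1$ coin, raising its variance to $1/(4\nu^2)$. The Gaussian limit $\gamma_t$ is then the mixture of the pure states $(2/\pi)^{1/4}e^{-(p-p_0)^2-itp}$ over a centered normal $p_0$ of variance $1/(4\nu^2)-1/4$.

Choose a finite-rank projector $\Pi$ with $\gamma_0(\Pi)>1-\eta$, whose range is spanned by smooth, compactly supported position wave functions. Put
$$M=e^{-c\hat P^4}\Pi e^{-c\hat P^4},\quad c=\frac{\nu^2}{6y^2},\quad y=\frac a{2(1-\nu^2/6)}.$$
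As $a\to\infty$ we have $c\to0$, so eventually $\gamma_0(M)>1-\eta$.

For $t\ge a$, consider the amplitude
$$\int\chi(p)\,e^{-cp^4-(p-p_0)^2-itp}\,dp,$$
where $\overline\chi$ is a basis vector of $\Pi$. The function $\chi$ is entire, and $\int|\chi(p-iy)|\,dp\le e^{O(y)}$. Shift the contour to $p-iy$, and apply Cauchy--Schwarz with weight $|\chi|$. The average of $e^{-2(p-p_0)^2}$ over $p_0$ is at most $e^{-2\nu^2p^2}$. This cancels the factor $e^{12cy^2p^2}$ that comes from the quartic term. What remains is
\begin{align*}
\gamma_t(M)&\le\exp[2y^2-2cy^4-2ay+O(y)]\\
&=\exp\Big[-\frac{a^2}{2(1-\nu^2/6)}+O(a)\Big].
\end{align*}
For $t\le-a$, shift the contour the other way. Apply Lemma \ref{lem:regions}, and let $\eta\to0$ and $a\to\infty$ slowly.
\end{proof}

The constant in (b) is not claimed to be sharp. Indeed, as $\nu\to1$ the Gaussian limit approaches $\varphi_t$ in trace norm, uniformly in $t$. Any fixed test from Eq.~\ref{eq:test} then continues to work, so the best constant tends to $2/\pi$.

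For full tomography the exact constant can be found at every state.

\begin{theorem}\label{thm:tomo}
Let the model be an analytic chart on the manifold of all states of a given rank, and let
$$\kappa(\theta)=\prod_{i<j,\ \lambda_i>0}\frac{2\lambda_i}{\lambda_i+\lambda_j}.$$
Every sequence of protocols has $\liminf\Vbar(\theta_0)/\VCR(\theta_0)\ge\kappa(\theta_0)$ at every interior $\theta_0$. Joint measurements and LR regions achieve $\limsup\max_\Theta\Vbar/(\kappa\VCR)\le1$.
\end{theorem}

\begin{proof}
On tangent vectors use the continuous norm
$$|d\rho|_\theta^2=\sum_{\max(\lambda_i,\lambda_j)>0}|d\rho_{ij}|^2/\max(\lambda_i,\lambda_j).$$
The Fisher norm has $(\lambda_i+\lambda_j)/2$ in place of the maximum. So $\kappa\VCR$ is the volume of $\{N|h|_\theta^2\le2L\}$.

\emph{Lower bound.} Parametrize the states near $\rho_{\theta_0}$ as $WW^\dagger/\Tr WW^\dagger$, where
$$W=(I+\ell)\,\mathrm{diag}\big(\sqrt{\lambda_i}\,e^{s_i/2}\big).$$
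The free parameters are complex $\ell_{ji}$ with $j>i$, and real $s_i$ with $\sum\lambda_is_i=0$, in both cases for $\lambda_i>0$. Collect them into $w\in\reals^k$, normalized so that
$$|w|^2=\sum\lambda_is_i^2+2\sum\lambda_i|\ell_{ji}|^2.$$
This is the norm above, and $\Tr WW^\dagger=1+|w|^2/2+O(|w|^3)$.

Take $\Psi_\zeta=W_{r\zeta}$. The function $\log\cL_D$ is plurisubharmonic in $\ell$ and complexified $s$, and does not depend on $\im s$. It is therefore subharmonic in $\zeta\in\reals^k$. Lemma \ref{lem:likelihood} applies with $H=|\zeta|^2$ and $Q$ the ball of radius $R$. The function
$$u=v_D+1-(1+R^{-2})|\zeta|^2$$
has $u\le0$ on $\partial Q$, $-\Delta u\le2k(1+R^{-2})$, and $u(0)\to1$ in probability.

Talenti's inequality \cite{Talenti} says that if $-\Delta u\le2kC$ on a bounded open set and $u=0$ on its boundary, then $u\le Cr_*^2$. Here $r_*$ is the radius of the ball with the same volume as the set. Hence $\{u>0\}$ has at least the volume of a ball of radius $(1+R^{-2})^{-1/2}-o(1)$, with probability tending to one. By Lemma \ref{lem:likelihood}(ii), the part of this set outside $\Rhat$ has expected volume tending to zero. Rescale by $r$, and let $R\to\infty$ and $\epsilon\to0$.

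\emph{Upper bound.} At each $\theta$, take the observables $\mathrm{diag}(s)$ for an orthonormal basis of the $s$ directions. For each pair $i<j$ with $\lambda_i>0$, add an ancilla qubit in $\ket0$, and take the Hermitian real and imaginary parts of
$$Y=\sqrt{2/\lambda_i}\,\ket i\bra j+\sqrt{2(1-\lambda_j/\lambda_i)}\,\ket1\bra0_{\rm anc}.$$
To first order $\langle Y\rangle=\sqrt{2\lambda_i}\,\ell_{ji}$. At $\theta$ we have $\langle YY^\dagger\rangle=\langle Y^\dagger Y\rangle=2$ and $\langle Y^2\rangle=0$, and all other cross moments vanish. So Eq.~\ref{eq:moments} holds with $C=I$, and the Gaussian limit is the classical family $\mathcal N(t,I)$. The indicator of a large fixed ball is a test with $\Gamma=a^2/2-O(a)$. Lemma \ref{lem:regions} completes the proof.
\end{proof}

\section{Discussion}

At high confidence, the smallest error bars that quantum mechanics allows are:
\begin{enumerate}
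\item never smaller in expected volume than $(2/\pi)^k\VCR$;
\item exactly that small for pure states without Berry curvature; and
\item exactly $\kappa\VCR$ for full tomography.
\end{enumerate}
In the last two cases LR regions attain the optimum, which supports the claim made for them in Ref.~\cite{RBK}. That paper also considers an experimenter who tailors her regions to one favored state, using an optimization that goes back to Pratt \cite{Pratt}. Theorems \ref{thm:lower} and \ref{thm:tomo} apply to her, even if she tailors the measurement too. To leading order she gains nothing over a protocol that treats all states alike.

The closest earlier lower bounds on volume are those of Walter and Renes \cite{Walter}. They treat arbitrary measurements and regions by reduction to binary hypothesis testing. For pure states, their bound on expected volume at a given state is $O(N^{-k/2})$ uniformly in $\delta$, so it misses the factor $L^{k/2}$ as well as the constant. Lemma \ref{lem:potential} goes further because it uses the fact that one measurement must exclude all the false values together.

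Hayashi \cite{Hayashi} studied large deviations of point estimators. He showed that the Fisher information $F$ governs those that are strongly consistent. The larger Kubo--Mori information was attained there only by superefficient estimators, at a single point. He also proved the point-estimator counterpart of the single-copy bound in Theorem \ref{thm:noise}(a). There is no conflict with Theorem \ref{thm:upper}, whose measurement is tuned to a given confidence level and whose regions vary in size. Meyer \emph{et al.} \cite{Meyer} study a fixed error tolerance, and prove two-point bounds of the kind that Theorem \ref{thm:upper} passes. The constructions of Refs.~\cite{Christandl,Wang} give valid regions for a given measurement.

The norm in Theorem \ref{thm:tomo} is the local form of Keyl's rate function \cite{Keyl}, whose optimality among covariant protocols was recently proved \cite{Grootveld}. The measurement that attains it is the heterodyne scheme familiar from local asymptotic normality \cite{Kahn,Yang}. The new part of that theorem is the converse, which holds at each single state and for regions of any data-dependent shape.

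Several of the tools are borrowed. Step 2 of Lemma \ref{lem:potential} adapts the idea of Beurling's shove theorem \cite{Nevanlinna}. Lemma \ref{lem:multiplier} places zeros by a standard method for constructing multipliers \cite{Koosis}. The integral of $q_D$ is a local Shtarkov sum \cite{Shtarkov}. Combining subharmonicity with an isoperimetric inequality, as in Theorem \ref{thm:tomo}, follows Nicola and Tilli \cite{Nicola}. Reporting an occasional wide region resembles Forney's erasure decoding \cite{Forney}.

The results have limits. They are asymptotic in the confidence level, and I have not quantified the gain at a conventional level such as 95\%. The optimal block test is explicit in the Gaussian limit, but no efficient circuit for it is given. The exact constant remains open for general mixed or curved models that are not full tomography, and for single-copy measurements on pure states.

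\end{document}
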